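# A sharp threshold for the need to regularize the diagonal metric in a restarted three-term vector conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DVM-R3TCG method of Zhang, Gao and He confines its metric between $m_LI$ and $m_UI$ and also regularizes the diagonal secant update with a weight $\omega>0$. We determine when this regularization is needed for convergence, assuming a bounded level set, a Lipschitz Jacobian and vector Wolfe steps. Let $\eta$ be the parameter in the denominator of the conjugate coefficient and let $\varphi$ be the golden ratio. Put $\kappa_*=\max\{\varphi^4,(1-\sqrt\eta)^{-2}\}$ for $\eta<1$, and $\kappa_*=\infty$ otherwise. If $m_U/m_L<\kappa_*$, global subsequential convergence holds for every sequence of metrics within the bounds. If $m_U/m_L>\kappa_*$ and the sufficient decrease parameter is at most $1/2$, nonincreasing weights $\omega_k$ guarantee convergence on all problems if and only if $\sum_k\omega_k=\infty$. Failure then occurs even with strongly convex objectives and exact line searches, and a constant weight costs $\Theta(1/\omega)$ iterations in the worst case for a suitable fixed problem class and tolerance. The case $m_U/m_L=\kappa_*$ with summable weights is left open.

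**Keywords:** vector optimization; conjugate gradient method; diagonal variable metric; regularized secant update; global convergence; worst-case complexity

**Mathematics Subject Classification:** 65K05, 90C26, 90C29

## 1. Introduction

In vector optimization, several objectives are compared through the order induced by a cone. We consider the unconstrained problem

$$\min_K F(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F=(f_1,\dots,f_m)^T$ is continuously differentiable and the cone $K\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior. Descent methods for (1.1) seek $K$-critical points, at which no common descent direction exists.

The basic method of this kind is the steepest descent method of Fliege and Svaiter [1]. Lucambio Pérez and Prudente [2] introduced vector conjugate gradient methods and vector Wolfe conditions. For coefficients of Polak–Ribière type, the convergence theory follows Gilbert and Nocedal [3]. Its central hypothesis, Property (∗), says that a short step produces a small conjugate coefficient.

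Zhang, Gao and He [4] recently combined a restarted three-term direction with a diagonal variable metric. Their method, DVM-R3TCG, updates the metric by a regularized secant fit of the type introduced by Park et al. [5]. The entries of the metric are clipped to an interval $[m_L,m_U]$, and their changes are penalized with a weight $\omega>0$. The convergence proof in [4] uses both devices, and its constants become infinite as $\omega\downarrow0$. There is nevertheless a reason to reduce the weight. As Li and Yuan [6, Proposition 3.4] show, a fixed weight makes the metric correction quadratically small when the secant pair is small.

This raises the question whether the weight is needed at all once the metric has been clipped. For variable-metric steepest descent with Wolfe steps, clipping suffices. The coefficient of DVM-R3TCG, however, compares criticality measures computed in two different metrics, so it can be large after an arbitrarily short step. Property (∗) is then lost. We show that convergence survives this loss up to an explicit value of $m_U/m_L$, and we find the exact amount of regularization required beyond that value.

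Sufficient conditions on varying preconditioners for a different conjugate gradient scheme appear in [7]. Nonconvergence examples go back to Thompson [8] and Powell [9]. Recent ones concern the vector Fletcher–Reeves and Dai–Yuan methods under standard Wolfe steps [10], and the DFP method, whose iterates can accumulate on a circle for a strongly convex objective [11]. We borrow from this literature the plan of prescribing a trajectory and then fitting objectives to it. To our knowledge, neither the threshold nor the condition on the weights found below has been identified before.

Write $\kappa=m_U/m_L$ and $\varphi=(1+\sqrt5)/2$. With $\eta$ the parameter in (3.2), define

$$t_*=\begin{cases}\max\left\{\varphi^2,\ \dfrac1{1-\sqrt\eta}\right\},&0<\eta<1,\\[2mm] \infty,&\eta\ge1,\end{cases}\qquad\qquad \kappa_*=t_*^2. \tag{1.2}$$

Thus $\kappa_*=\varphi^4\approx6.854$ whenever $\eta\le\varphi^{-2}$. Under the assumptions of [4], our contributions are the following.

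(1) If $\kappa<\kappa_*$, the method converges subsequentially for arbitrary symmetric metrics within the bounds, with an iteration bound independent of how they are chosen. The same holds for every $\kappa$ if the absolute value of the coefficient is replaced by its positive part (Theorem 4.1).

(2) For every $\kappa$, nonincreasing weights with $\sum_k\omega_k=\infty$ suffice (Theorem 4.2). This extends the convergence theorem of [4]. It also gives an iteration bound without the lower bound on the step lengths assumed in [4, Theorem 4.5].

(3) These conditions are sharp when the sufficient decrease parameter is at most $1/2$. If $\kappa>\kappa_*$, the unregularized method can converge to a noncritical point of a single objective in two variables (Theorem 5.1). For any summable nonincreasing weights, the method fails on a strongly convex multiobjective problem with exact line searches (Theorem 5.2). Corollary 5.3 states the resulting characterization for $\kappa\ne\kappa_*$ and the order $1/\omega$ of the worst case.

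Section 2 collects preliminary material, and Section 3 states the algorithm. Section 4 proves convergence, Section 5 proves sharpness, and Section 6 concludes.

## 2. Preliminaries

Vector norms are Euclidean and matrix norms are spectral.

### *2.1. Criticality and the metric steepest descent direction*

As in [4], the dual cone $K^*$ is assumed to be generated by a finite set $Z$ of unit vectors. Put

$$H(x,d)=\max_{\lambda\in Z}\langle\lambda,JF(x)d\rangle .$$

The point $x$ is $K$-critical if $H(x,d)\ge0$ for all $d$. The function $H(x,\cdot)$ is sublinear, and

$$|H(x,d)-H(y,d)|\le\|JF(x)-JF(y)\|\,\|d\|. \tag{2.1}$$

Fix $0<m_L\le1\le m_U$, and let $\mathcal U$ be the set of symmetric matrices $U$ with $m_LI\preceq U\preceq m_UI$. For $U\in\mathcal U$, define

$$v(x;U)=\arg\min_d\left\{H(x,d)+\tfrac12d^TUd\right\}. \tag{2.2}$$

By [4, Lemma 2.3], $v$ is continuous in $(x,U)$, vanishes exactly at $K$-critical points, and satisfies $H(x,v)=-v^TUv$. Let $\nu(x,U)=\sqrt{-H(x,v(x;U))}$.

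**Lemma 2.1.** *Let $U,U'\in\mathcal U$. Then*

$$|\nu(x,U)-\nu(y,U)|\le m_L^{-1/2}\|JF(x)-JF(y)\|.$$

*Moreover, $U'\preceq cU$ implies $\nu(x,U)\le\sqrt c\,\nu(x,U')$.*

*Proof.* The optimal value in (2.2) is $-\nu(x,U)^2/2$. Minimizing first along each ray gives

$$\nu(x,U)=\max\{-H(x,d)\mid d^TUd\le1\}.$$

The first claim now follows from (2.1). For the second, if $d$ is feasible for $U$, then $d/\sqrt c$ is feasible for $U'$. □

### *2.2. Vector Wolfe line search*

Fix $0<\rho<\sigma<1$ and $e\in\operatorname{int}K$ with $\langle\lambda,e\rangle\le1$ for all $\lambda\in Z$. The standard vector Wolfe conditions for $x_{k+1}=x_k+\alpha_kd_k$ are

$$F(x_{k+1})\preceq_KF(x_k)+\rho\alpha_kH(x_k,d_k)e,\qquad H(x_{k+1},d_k)\ge\sigma H(x_k,d_k). \tag{2.3}$$

The strong conditions also require $H(x_{k+1},d_k)\le-\sigma H(x_k,d_k)$.

## 3. Algorithm description

### *3.1. The search direction*

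We recall the direction of [4]. Its parameters satisfy $\eta,\psi>0$, $0<\xi<1$, $\mu>1/2$, $\widehat\mu>0$, $0\le\zeta_k\le\bar\zeta$ and $\widehat\mu+\bar\zeta<1$. Put $\chi=1-1/(2\mu)$ and

$$p_k=v(x_k;U_k),\qquad a_k=-H(x_k,p_k).$$

The method stops if $p_k=0$. The first direction is $d_0=p_0$. For $k\ge1$, let

$$\delta_k=\sqrt{a_k/a_{k-1}},\qquad N_k=a_k+\frac{\delta_k}2\big[H(x_k,p_{k-1})-a_{k-1}\big], \tag{3.1}$$

$$W_k=\max\big\{\eta\sqrt{a_ka_{k-1}},\ a_{k-1},\ H(x_k,d_{k-1})-H(x_{k-1},d_{k-1}),\ -H(x_{k-1},d_{k-1})\big\}. \tag{3.2}$$

Set $\beta_k=N_k/W_k$, $S_k=\max\{H(x_k,d_{k-1}),0\}$ and $r_k=\zeta_kS_k/W_k$. The candidate and final directions are

$$\widetilde d_k=\begin{cases}(1-r_k)p_k+|\beta_k|d_{k-1},&|\beta_k|S_k\le\widehat\mu a_k,\\[1mm] \left(1+\dfrac{\xi a_k}{\max\{a_k,\psi\|p_k\|\}}\right)p_k,&\text{otherwise},\end{cases} \tag{3.3}$$

$$d_k=\begin{cases}\widetilde d_k,&H(x_k,\widetilde d_k)\le-\chi a_k,\\[1mm] p_k-\dfrac{a_k\,\widetilde d_k}{2\mu\max\{H(x_k,-\widetilde d_k),\psi\|\widetilde d_k\|\}},&\text{otherwise}.\end{cases} \tag{3.4}$$

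A *run* is a sequence generated by these formulas with arbitrary metrics $U_k\in\mathcal U$ and arbitrary steps satisfying (2.3). In a *truncated run*, both occurrences of $|\beta_k|$ in (3.3) are replaced by $\beta_k^+=\max\{\beta_k,0\}$, as in the PRP+ method of [3].

The next lemma records the part of the analysis in [4] that does not depend on the metric update.

**Lemma 3.1.** *Every run satisfies $H(x_k,d_k)\le-\chi a_k$. For $k\ge1$,*

$$d_k=c_k+b_kd_{k-1},\qquad\|c_k\|\le2\|p_k\|+\frac{a_k}{2\mu\psi},\qquad 0\le b_k\le|\beta_k|. \tag{3.5}$$

*The same holds for truncated runs, with $b_k\le\beta_k^+$.*

*Proof.* The descent inequality is clear for $k=0$. If it holds at $k-1$, then $W_k\ge S_k$, so $0\le r_k\le\bar\zeta$. In the first branch of (3.3), sublinearity gives $H(x_k,\widetilde d_k)\le-(1-\bar\zeta-\widehat\mu)a_k$. Hence $\widetilde d_k\ne0$ in both branches. In the second branch of (3.4), sublinearity gives $H(x_k,d_k)\le-a_k+a_k/(2\mu)=-\chi a_k$.

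If the first branches of both (3.3) and (3.4) are used, take $c_k=(1-r_k)p_k$ and $b_k=|\beta_k|$. Otherwise take $c_k=d_k$ and $b_k=0$. The argument for $\beta_k^+$ is identical. □

### *3.2. The diagonal metric with variable regularization*

Fix a unit vector $\lambda^0\in\operatorname{int}K^*$, and put

$$g(x)=JF(x)^T\lambda^0,\qquad s_k=x_{k+1}-x_k,\qquad y_k=g(x_{k+1})-g(x_k).$$

A *secant run* with weights $\omega_k\ge0$ is a run in which $U_0=I$, $U_k=\operatorname{Diag}(u_k)$, and

$$u_{k+1,i}=\Pi_{[m_L,m_U]}\left(\frac{s_{k,i}y_{k,i}+\omega_ku_{k,i}}{s_{k,i}^2+\omega_k}\right). \tag{3.6}$$

Here $\Pi$ denotes projection, and the entry is left unchanged if the denominator is zero. DVM-R3TCG is the case $\omega_k\equiv\omega>0$.

## 4. Global convergence

**Assumption 4.1.** The level set $\mathcal L=\{x\mid F(x)\preceq_KF(x_0)\}$ is bounded.

**Assumption 4.2.** The Jacobian $JF$ is Lipschitz continuous on an open set containing $\mathcal L$.

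Under these assumptions, Wolfe steps exist [4, Proposition 2.1] and all iterates lie in the compact set $\mathcal L$. We say that the problem has *size at most $B$* if $B$ bounds the Lipschitz constant, the diameter of $\mathcal L$, and the values of $\|JF\|$ and $\|F-F(x_0)\|$ on $\mathcal L$.

Fix such a problem and a tolerance $\tau>0$. Consider a run, possibly truncated, for which

$$\|p_k\|\ge\tau,\qquad0\le k\le N. \tag{4.1}$$

In this section, $c$ and $C$ denote positive constants depending only on $B$, $\tau$, $Z$, $e$ and the parameters of the method. They do not depend on $N$, the metric sequence or the weights.

The argument is as follows. Lemmas 4.1 and 4.2 show that most directions are long and that the first $N$ steps have total length $O(\sqrt N)$. Most steps are therefore short, and only changes of metric can keep the directions long. Lemmas 4.3–4.5 measure how much such changes can achieve.

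**Lemma 4.1.** *Under (4.1), we have $c\le a_k\le C$, $\|p_k\|\le C$, $\|c_k\|\le C$ and $\|d_k\|\ge c$ for $k\le N$. Moreover,*

$$\sum_{k\le N}\|d_k\|^{-2}\le C. \tag{4.2}$$

*Proof.* The pointwise bounds follow from (3.5) and from

$$m_L\|p_k\|^2\le a_k\le B\|p_k\|,\qquad\chi a_k\le|H(x_k,d_k)|\le B\|d_k\|.$$

The rest is the usual Zoutendijk argument. By (2.1) and (2.3), for any $\lambda\in Z$,

$$(1-\sigma)|H(x_k,d_k)|\le B\alpha_k\|d_k\|^2,\qquad\rho\langle\lambda,e\rangle\sum_{k\le N}\alpha_k|H(x_k,d_k)|\le B.$$

Eliminating $\alpha_k$ and using $|H(x_k,d_k)|\ge c$ proves (4.2). □

The next lemma combines the turning estimate of [3] with the classical bound on the length of a bounded curve by its total curvature; see [12].

**Lemma 4.2.** *Under (4.1), for $1\le l\le N$,*

$$\sum_{k<l}\|s_k\|\le C+C\sum_{k<l}\|d_k\|^{-1}. \tag{4.3}$$

*Proof.* Let $z_k=d_k/\|d_k\|$. Then $\|z_k-z_{k-1}\|\le2\|c_k\|/\|d_k\|$. For $b_k>0$ this follows by normalizing $d_k$ and $b_kd_{k-1}$, and for $b_k=0$ the right side equals $2$. Since $\|s_k\|=\langle x_{k+1}-x_k,z_k\rangle$, summation by parts gives

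$$\sum_{k<l}\|s_k\|=\langle x_l-x_0,z_{l-1}\rangle-\sum_{k=1}^{l-1}\langle x_k-x_0,z_k-z_{k-1}\rangle .$$

Now use $\|x_k-x_0\|\le B$. □

The effect of a change of metric is described by the function

$$\Phi(t)=\frac{t\,|t-1|}{\max\{1,\eta t\}}.$$

**Lemma 4.3.** *Under (4.1), for $1\le k\le N$,*

$$|\beta_k|\le\Phi(\delta_k)+C\|s_{k-1}\|,\qquad\beta_k^+\le\tfrac14\delta_k^3+C\|s_{k-1}\|. \tag{4.4}$$

*There is also $\bar\delta_k\in[\kappa^{-1/2},\kappa^{1/2}]$ such that*

$$|\delta_k-\bar\delta_k|\le C\|s_{k-1}\|,\qquad|\bar\delta_k-1|\le C\|U_k-U_{k-1}\|. \tag{4.5}$$

*Proof.* By (3.1),

$$N_k=a_{k-1}\delta_k(\delta_k-1)+\frac{\delta_k}2\big[H(x_k,p_{k-1})-H(x_{k-1},p_{k-1})\big].$$

The last term is at most $C\|s_{k-1}\|$ in absolute value, and $W_k\ge a_{k-1}\max\{1,\eta\delta_k\}$. Together with $t-1\le t^2/4$, this proves (4.4).

Put $\bar\delta_k=\nu(x_{k-1},U_k)/\nu(x_{k-1},U_{k-1})$. Each of $U_k$ and $U_{k-1}$ is bounded by the other multiplied by $\min\{\kappa,\,1+\|U_k-U_{k-1}\|/m_L\}$. The remaining claims follow from Lemma 2.1. □

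**Lemma 4.4.** *If $\kappa<\kappa_*$, there are $\bar b<1$ and $\gamma\ge1$ such that $\Phi(t)\le\bar b\,t^\gamma$ on $[\kappa^{-1/2},\kappa^{1/2}]$.*

*Proof.* By compactness, it suffices to find $\gamma'=\gamma-1\ge0$ with

$$\frac{|t-1|}{\max\{1,\eta t\}}<t^{\gamma'}\qquad\text{for }1/t_*<t<t_*. \tag{4.6}$$

If $\eta\ge1$, take $\gamma'=0$. If $\eta\le\varphi^{-2}$, then $t_*=\varphi^2$. In this case take $\gamma'=1/2$, since $|t-1|<\sqrt t$ exactly when $\varphi^{-2}<t<\varphi^2$.

Suppose that $\varphi^{-2}<\eta<1$. Then $t_*=1/(1-\sqrt\eta)>\varphi^2$. Define $\gamma'>0$ by

$$t_*^{-\gamma'}=1-1/t_*=\sqrt\eta .$$

For $1/t_*<t\le1$, we have $1-t<t_*^{-\gamma'}<t^{\gamma'}$, which gives (4.6).

We claim that $\gamma'(t_*-1)<1$. If $t_*\ge3$, this follows from

$$\gamma'\log t_*=\log\Big(1+\frac1{t_*-1}\Big)\le\frac1{t_*-1}.$$

If $t_*<3$, it follows from $\gamma'<1/2$, which holds because $\sqrt\eta>1/\varphi>t_*^{-1/2}$.

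Consequently $(t-1)t^{-1-\gamma'}$ is strictly increasing on $[1,t_*]$. Its value at $t_*$ is $\eta$. Hence $(t-1)/(\eta t)<t^{\gamma'}$ for $1<t<t_*$, and (4.6) is proved. □

**Lemma 4.5.** *Suppose that (4.1) holds and that $b_k\le\bar b\,\delta_k^\gamma+\epsilon_{k-1}$ for $1\le k\le N$, where $0\le\bar b<1$ and $\epsilon_k\ge0$. Then, with $C$ depending also on $\bar b$ and $\gamma$,*

$$l\le C+C\sum_{k<l}\big(\epsilon_k+\|d_k\|^{-1}\big),\qquad1\le l\le N. \tag{4.7}$$

*Proof.* Let $\Theta_k=\|d_k\|a_k^{-\gamma/2}$. By (3.5) and Lemma 4.1,

$$\frac{\Theta_k}{\Theta_{k-1}}=\delta_k^{-\gamma}\frac{\|d_k\|}{\|d_{k-1}\|}\le\bar b+C\epsilon_{k-1}+\frac C{\|d_{k-1}\|}.$$

Using $\log t\le t-1$ and summing, we obtain

$$\log\frac{\Theta_l}{\Theta_0}\le-(1-\bar b)l+C\sum_{k<l}\big(\epsilon_k+\|d_k\|^{-1}\big).$$

The left side is bounded below, since $\Theta_l\ge c$ and $\Theta_0\le C$. □

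**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. Consider a run with $\kappa<\kappa_*$, or a truncated run with any $\kappa$. Then (4.1) implies $N\le C$, uniformly over all choices of $U_k\in\mathcal U$. If the run is infinite, then $\liminf_k\|p_k\|=0$ and $\{x_k\}$ has a $K$-critical accumulation point.*

*Proof.* Let $\kappa<\kappa_*$. The numbers $\delta_k$ and $\bar\delta_k$ lie in a fixed compact subinterval of $(0,\infty)$, on which $\Phi$ and $t^\gamma$ are Lipschitz. Lemmas 4.3 and 4.4 give

$$b_k\le\Phi(\bar\delta_k)+C\|s_{k-1}\|\le\bar b\,\delta_k^\gamma+C\|s_{k-1}\|.$$

For a truncated run, (4.4) gives the last bound with $\bar b=1/4$ and $\gamma=3$. In both cases, (4.7), (4.3) and (4.2) yield

$$N\le C+C\sum_{k<N}\|d_k\|^{-1}\le C+C\sqrt N.$$

Thus $N\le C$.

An infinite run has $p_k\ne0$ for all $k$. If $\liminf_k\|p_k\|>0$, then (4.1) would hold for some $\tau$ and every $N$, which is impossible. The last assertion follows from the compactness of $\mathcal L\times\mathcal U$ and the continuity of $v$. □

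**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, and let $\kappa$ be arbitrary. For a secant run with nonincreasing weights, (4.1) implies*

$$\sum_{k<N}\min\{1,\omega_k\}\le C. \tag{4.8}$$

*In particular, if $\sum_k\omega_k=\infty$, every infinite secant run satisfies $\liminf_k\|p_k\|=0$ and has a $K$-critical accumulation point.*

*Proof.* After decreasing $N$, we may assume that $\omega_{N-1}>0$. Put $w_k=\min\{1,\sqrt{\omega_k}\}$. Since the projection in (3.6) is nonexpansive,

$$|u_{k+1,i}-u_{k,i}|\le\frac{|s_{k,i}|\,|y_{k,i}-u_{k,i}s_{k,i}|}{s_{k,i}^2+\omega_k}\le\frac{(B+m_U)\|s_k\|}{2\sqrt{\omega_k}}.$$

Lemma 4.3 therefore gives $b_{k+1}\le C\|s_k\|/w_k$. By Lemma 4.5 with $\bar b=\gamma=0$,

$$l\le C+C\sum_{k<l}\left(\frac{\|s_k\|}{w_k}+\frac1{\|d_k\|}\right),\qquad1\le l\le N. \tag{4.9}$$

For the following summations, redefine $w_N=0$. Multiply (4.9) by $w_{l-1}^2-w_l^2\ge0$, multiply (4.3) by $w_{l-1}-w_l\ge0$, and sum each over $l$. This gives

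$$\sum_{k<N}w_k^2\le C+C\sum_{k<N}\left(w_k\|s_k\|+\frac{w_k^2}{\|d_k\|}\right),\qquad\sum_{k<N}w_k\|s_k\|\le C+C\sum_{k<N}\frac{w_k}{\|d_k\|}.$$

By the Cauchy–Schwarz inequality and (4.2),

$$\sum_{k<N}w_k^2\le C+C\Big(\sum_{k<N}w_k^2\Big)^{1/2},$$

which proves (4.8). The remaining claims follow as in Theorem 4.1. □

## 5. Sharpness of the convergence conditions

Except in Corollary 5.3, this section assumes $\kappa>\kappa_*$, so that $\eta<1$. We take $\rho\le1/2$ and $K=\mathbb R^m_+$, with $Z$ the standard basis and $\lambda^0=m^{-1/2}(1,\dots,1)^T$.

### *5.1. A planar model*

Both counterexamples follow the same recursion. Its data are positive numbers $h_0=1,h_1,h_2,\dots$ and nonzero orthogonal vectors $G_0,G_1\in\mathbb R^2$. Put

$$P_k=-G_k/h_k,\qquad a_k=\|G_k\|^2/h_k,\qquad D_0=P_0.$$

For $k\ge1$, let $\delta_k=\sqrt{a_k/a_{k-1}}$ and

$$\beta_k=\frac{a_k+\frac{\delta_k}2(\langle G_k,P_{k-1}\rangle-a_{k-1})}{a_{k-1}\max\{1,\eta\delta_k\}},\qquad D_k=P_k+|\beta_k|D_{k-1},\qquad G_{k+1}=G_k+\frac{a_kD_k}{\|D_k\|^2}. \tag{5.1}$$

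By induction,

$$\langle G_k,D_k\rangle=-a_k,\qquad\langle G_{k+1},D_k\rangle=0. \tag{5.2}$$

Suppose that the method meets the gradients $G_k$ and the metrics $h_kI$. By (5.2), $S_k=r_k=0$, the last two entries of (3.2) equal $a_{k-1}$, and the first branches of (3.3) and (3.4) are taken. Its directions are therefore exactly the $D_k$.

We always take $\|G_1\|/\|G_0\|$ so small that $\delta_1<1/2$. Then $\beta_1\ne0$, because its numerator is $a_0\delta_1(\delta_1-1/2)$. For $k\ge1$, define $\vartheta_k\in(0,\pi/2]$ and $Q_k$ by

$$\sin\vartheta_k=\frac{\|P_k\|}{\|D_k\|},\qquad Q_k=\cot\vartheta_k=\frac{|\beta_k|\,\|D_{k-1}\|}{\|P_k\|}.$$

These numbers are unchanged by a common rotation or scaling of $G_0$ and $G_1$. As long as $Q_k>0$,

$$\|G_{k+1}\|=\|G_k\|\cos\vartheta_k,\qquad\|G_{k+1}-G_k\|=\|G_k\|\sin\vartheta_k. \tag{5.3}$$

Moreover, $\vartheta_k$ is the angle between $G_k$ and $G_{k+1}$, and also the angle between $D_{k-1}$ and $D_k$. For $k\ge1$ the vectors $G_k$ turn in a fixed sense, since $\det(G_{k+1},D_{k+1})=|\beta_{k+1}|\det(G_k,D_k)$.

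For $t>1$, define

$$\Gamma(t)=\frac{(t-1)^2}{t\max\{1,\eta t\}}.$$

The inequality $\Gamma(t)>1$ means that $(t-1)^2>t$ and $(1-1/t)^2>\eta$. It therefore holds exactly when $t>t_*$.

**Lemma 5.1.** *Let $k\ge1$, $Q_k>0$ and $t\ge2$. If $h_{k+1}=t^2h_k$ and $h_{k+2}=h_k$, then*

$$Q_k\le Q_{k+1}\le t(Q_k+1),\qquad\Gamma(t)Q_k\le Q_{k+2}\le Q_{k+1}.$$

*For fixed $t$, the ratio $Q_{k+2}/Q_k$ depends only on $Q_k$ and tends to $\Gamma(t)$ as $Q_k\to\infty$.*

*Proof.* First let $h_{k+1}/h_k=t^2$ for an arbitrary $t>0$. Then

$$\delta_{k+1}=\frac{\cos\vartheta_k}t,\qquad\langle G_{k+1},P_k\rangle=-a_k\cos^2\vartheta_k,\qquad\frac{\|D_k\|}{\|P_{k+1}\|}=\frac{t^2}{\sin\vartheta_k\cos\vartheta_k}.$$

Substitution into (5.1) gives

$$Q_{k+1}=\frac{|(t-1)Q_k+t\,\epsilon(\vartheta_k)|}{\max\{1,\eta t^{-1}\cos\vartheta_k\}},\qquad\epsilon(\vartheta)=\frac{(1-\cos\vartheta)^2}{2\sin\vartheta}.$$

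The function $\epsilon(\vartheta)=\frac12(1-\cos\vartheta)\tan(\vartheta/2)$ increases from $0$ to $1/2$ on $[0,\pi/2]$. Applying the formula with $t\ge2$ and then with $1/t$ yields

$$Q_{k+1}=(t-1)Q_k+t\,\epsilon(\vartheta_k),\qquad Q_{k+2}=\frac{|(t-1)Q_{k+1}-\epsilon(\vartheta_{k+1})|}{t\max\{1,\eta t\cos\vartheta_{k+1}\}}.$$

Thus $Q_{k+1}\ge Q_k$, and so $\epsilon(\vartheta_{k+1})\le\epsilon(\vartheta_k)$. It follows that

$$(t-1)Q_{k+1}-\epsilon(\vartheta_{k+1})\ge(t-1)^2Q_k+(t^2-t-1)\epsilon(\vartheta_k)\ge(t-1)^2Q_k.$$

All the assertions follow from these formulas. □

### *5.2. Convergence to a noncritical point without regularization*

We use Whitney's extension theorem in the following form [13, Chapter VI, Theorem 4]. Let $E\subset\mathbb R^2$ be compact, and suppose that $\bar f:E\to\mathbb R$ and $G:E\to\mathbb R^2$ satisfy

$$\|G(x)-G(y)\|\le C\|x-y\|,\qquad|\bar f(y)-\bar f(x)-\langle G(x),y-x\rangle|\le C\|x-y\|^2 \tag{5.4}$$

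for all $x,y\in E$. Then some bounded function on $\mathbb R^2$ with Lipschitz gradient has values $\bar f$ and gradient $G$ on $E$.

**Theorem 5.1.** *Let $\kappa>\kappa_*$, $\rho\le1/2$ and $\omega_k\equiv0$. There is a function $f:\mathbb R^2\to\mathbb R$, with bounded level sets and Lipschitz gradient, on which a secant run with strong Wolfe steps converges to a point where $\nabla f\ne0$.*

*Proof.* Take $h_k=m_L$ for odd $k$ and $h_k=m_U$ for even $k\ge2$. Since $\Gamma(\sqrt\kappa)>1$, Lemma 5.1 shows that $Q_k$ grows geometrically. Hence $\sum_k\vartheta_k<\infty$, and $G_k\to G_\infty\ne0$ by (5.3). Rotate $G_0$ and $G_1$ so that no $D_k$ has a zero coordinate. This excludes only countably many rotations.

Define the steps by $s_0=\alpha_0D_0$ and $s_k=(G_{k+1}-G_k)/\widehat h_k$ for $k\ge1$. Here $\widehat h_k\in(0,m_L]$ for even $k$ and $\widehat h_k\in[m_U,\infty)$ for odd $k$. We require $\alpha_0$ to be so large that both ratios $(G_1-G_0)_i/s_{0,i}$ are at most $m_L$. For any such choices, $s_k$ is a positive multiple of $D_k$, and (3.6) with $y_k=G_{k+1}-G_k$ returns $U_{k+1}=h_{k+1}I$.

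Choose $k_1\ge1$ with $\sum_{k>k_1}\vartheta_k\le\pi/3$. Set $x_{k_1}=0$, and for $k\ge k_1$ set $\widehat h_k=h_{k+1}$ and $x_{k+1}=x_k+s_k$. These points converge to a limit $x_\infty$. Each of these steps makes an angle at most $\pi/3$ with $D_{k_1}$, so

$$\sum_{k\le i<l}\|s_i\|\le2\|x_l-x_k\|,\qquad k_1\le k<l\le\infty. \tag{5.5}$$

Define $x_{k_1-1},\dots,x_0$ backwards. At each stage there is an interval of admissible step lengths, so we can avoid all later points. Thus the points of the compact set $E=\{x_k\mid0\le k\le\infty\}$ are distinct.

Assign the gradient $G_k$ to $x_k$, and assign values by $\bar f_0=0$, $\bar f_\infty=\lim_k\bar f_k$ and

$$\bar f_{k+1}-\bar f_k=\tfrac12\langle G_k+G_{k+1},s_k\rangle=\tfrac12\langle G_k,s_k\rangle. \tag{5.6}$$

Let $k_1\le k<l\le\infty$ and $j\in\{k,l\}$. By (5.5), $\|G_i-G_j\|\le2m_U\|x_l-x_k\|$ for $k\le i\le l$. Hence

$$|\bar f_l-\bar f_k-\langle G_j,x_l-x_k\rangle|\le4m_U\|x_l-x_k\|^2.$$

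The finitely many remaining points are isolated in $E$, so (5.4) holds on all of $E$.

Let $f$ be the Whitney extension plus the squared distance to a closed disc containing $E$. Then $f$ has bounded level sets and a Lipschitz gradient, and $\{x_k\}$ is a secant run for $f$. The strong Wolfe conditions follow from (5.2), (5.6) and $\rho\le1/2$. Finally, $\nabla f(x_\infty)=G_\infty\ne0$. □

### *5.3. Failure for summable weights*

Positive weights create two difficulties. First, the steps must remain at least of order $\sqrt{\omega_k}$, so the growth of $Q_k$ has to be controlled. Second, the trajectory keeps turning, and a metric entry can hardly move while the corresponding coordinate of the step passes through zero. We resolve the second difficulty by spreading the plane over many pairs of coordinates.

For an integer $M$, put

$$\bar h(i)=m_L+(m_U-m_L)\frac iM,\qquad t(i)=\sqrt{\bar h(i)/\bar h(1)}.$$

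Since $t(M-2)\to\sqrt\kappa$ as $M\to\infty$, we can fix $M$ with $t_+:=t(M-2)>t_*$. The numbers $t(i)^2$ start at $1$ and have increments below $1$. Hence some $i_-<M-2$ satisfies $2\le t_-:=t(i_-)\le\sqrt5$. Writing $\Gamma_\pm=\Gamma(t_\pm)$, we have $0<\Gamma_-<1<\Gamma_+$.

Fix $\Sigma>0$, and consider nonincreasing weights with $\sum_k\omega_k\le\Sigma$. In this subsection, constants may depend on $\Sigma$, $Q_1$ and the parameters of the method, but not on $k$ or on the individual weights.

**Lemma 5.2.** *Let $h_k=\bar h(1)$ for odd $k$, and fix $Q_1>0$. One can choose $h_k\in\{\bar h(M-2),\bar h(i_-)\}$ for even $k\ge2$, numbers $R_k\ge1$ and an odd index $k_0$ such that*

$$R_k\le R_{k+1}\le R_k+1,\qquad\sum_kR_k^{-2}\le C,\qquad\omega_k\le CR_k^{-2}, \tag{5.7}$$

$$cR_k\le Q_k\le CR_k\quad(k\ge1),\qquad\vartheta_k\le\frac\pi{16M}\quad(k\ge k_0). \tag{5.8}$$

*The index $k_0$, and the values $h_k$ and $R_k$ for $k\le k_0$, do not depend on the weights.*

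*Proof.* Choose $R\ge\max\{1,Q_1\}$ so large that $1+2/R\le\Gamma_+$ and $R\Gamma_-/\Gamma_+\ge16M/\pi$. By Lemma 5.1, we may also require that the choice $t=t_-$ gives $Q_{k+2}\le Q_k$ whenever $Q_k\ge R$.

Apply Lemma 5.1 with $t=t_+$ until the first odd index $k_0$ with $Q_{k_0}\ge R$. Then $Q_1\le Q_k\le2t_+R$ for $1\le k\le k_0$. Put $R_k=R$ for $0\le k\le k_0$, and

$$R_k=\min\left\{R_{k-1}+1,\ R\sqrt{\Sigma/\omega_k}\right\},\qquad k>k_0,$$

where the second entry is infinite if $\omega_k=0$. Since the weights are nonincreasing and at most $\Sigma$, this sequence is nondecreasing and $\omega_k\le\Sigma R^2/R_k^2$. Considering the two entries of the minimum separately gives

$$\frac1{R_k^2}\le\frac1{R_{k-1}}-\frac1{R_k}+\frac{\omega_k}{\Sigma R^2},\qquad k>k_0.$$

This proves (5.7).

At each odd $k\ge k_0$, use $t_+$ if $Q_k<R_k$, and $t_-$ otherwise. Note that $R_k\le R_{k+2}\le\Gamma_+R_k$. In the first case, the ratio $Q_{k+2}/R_{k+2}$ lies between $Q_k/R_k$ and $2t_+$. In the second, it lies between $\Gamma_-/\Gamma_+$ and $Q_k/R_k$. By induction,

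$$\Gamma_-/\Gamma_+\le Q_k/R_k\le2t_+\qquad\text{for odd }k\ge k_0.$$

Lemma 5.1 controls the even indices, and $\vartheta_k\le1/Q_k$ gives the bound on the angles. □

**Theorem 5.2.** *Let $\kappa>\kappa_*$ and $\rho\le1/2$, and put $n=2M$ and $m=n-1$. For each $\Sigma>0$ there are $B,\tau>0$ with the following property. For all nonincreasing weights $\omega_k\ge0$ with $\sum_k\omega_k\le\Sigma$, there are a problem $F:\mathbb R^n\to\mathbb R^m$ of size at most $B$ and a secant run such that:*

(1) *every $f_j$ is strongly convex and has a globally Lipschitz gradient;*

(2) *every step minimizes all the $f_j$ along the search line and satisfies the strong Wolfe conditions;*

(3) *$\|p_k\|\ge\tau$ for all $k$, and the accumulation points form a circle containing no $K$-critical point.*

*Proof.* **Step 1: the planar trajectory.** Let $\varsigma=m_L/(2\sqrt m)$, and define

$$X_0=(G_0+G_1)/\varsigma,\qquad X_k=G_k/\varsigma\quad(k\ge1),\qquad\Delta_k=X_{k+1}-X_k.$$

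Each $\Delta_k$ is a positive multiple of $D_k$. Fix a smooth cutoff $\varpi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put

$$f(X)=\frac\varsigma2\|X\|^2-\langle G_1,X-X_0\rangle\,\varpi\!\left(\frac{2\|X-X_0\|}{\|\Delta_0\|}\right).$$

The Hessian of the second term has norm at most $C_\varpi\varsigma\|G_1\|/\|G_0\|$, where $C_\varpi$ depends only on the cutoff. Fix the ratio $\|G_1\|/\|G_0\|\le1/4$ so small that $\nabla^2f\succeq(\varsigma/2)I$ and $\delta_1<1/2$. This fixes $Q_1$, and we choose the $h_k$ by Lemma 5.2.

The second term of $f$ vanishes on the line through $X_0$ and $X_1$, and on a neighbourhood of the disc $\|X\|\le\|X_1\|$. Thus $f=\frac\varsigma2\|\cdot\|^2$ on every segment $[X_k,X_{k+1}]$. Also, $\nabla f(X_k)=G_k$ for all $k\ge0$.

Since $\prod_k\cos^2\vartheta_k\ge\exp(-\sum_kQ_k^{-2})\ge c$, relations (5.3) and (5.8) give, for $k\ge1$,

$$c\le\frac{\|X_k\|}{\|X_1\|}\le1,\qquad\frac c{R_k}\le\vartheta_k\le\frac C{R_k},\qquad\frac c{R_k}\le\frac{\|\Delta_k\|}{\|X_1\|}\le\frac C{R_k}. \tag{5.9}$$

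We remain free to rotate and scale the pair $G_0,G_1$.

**Step 2: the embedding.** Divide the coordinates of $\mathbb R^n$ into $M$ blocks of two. Let $O_j$ be the planar rotation through $j\pi/(2M)$, and define the isometry

$$\iota X=M^{-1/2}(O_1X,\dots,O_MX).$$

Put $V=\iota\mathbb R^2$, $x_k=\iota X_k$ and $s_k=\iota\Delta_k$. For a set $E$ of blocks, let $I_E$ be the coordinate projection onto them, and let $U(E)=m_LI+(m_U-m_L)I_E$. Then

$$\iota^TI_E\,\iota=\frac{|E|}MI,\qquad\iota^TU(E)\,\iota=\bar h(|E|)I. \tag{5.10}$$

Rotate $G_0,G_1$ so that no coordinate of $s_0,\dots,s_{k_0}$ vanishes. Call coordinate $i$ *usable at step $k$* if $|s_{k,i}|\ge\varepsilon_0\|s_k\|$. Here $0<\varepsilon_0\le M^{-1/2}\sin(\pi/(8M))$ is chosen so that all coordinates are usable at steps $0,\dots,k_0$. By (5.7) and (5.9), we can then scale up $G_0,G_1$ so that

$$\omega_k\le\frac{s_{k,i}^2}{2\kappa}\qquad\text{whenever $i$ is usable at step $k$.} \tag{5.11}$$

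All these choices are independent of the individual weights. From now on, $\|X_1\|$ is absorbed into the constants.

For $1\le k\le k_0$, choose any set $E_k$ of blocks with $\bar h(|E_k|)=h_k$. Now let $k>k_0$ be even. By (5.8), the vectors $\Delta_{k-1},\Delta_k,\Delta_{k+1}$ lie in a sector of opening at most $\pi/(8M)$. Widen this sector by $\pi/(8M)$ on each side. The coordinates of $\iota X$ vanish on $2M$ lines spaced by $\pi/(2M)$, and the widened sector meets at most one of them away from the origin.

Consequently, in at least $M-1$ blocks both coordinates are usable and keep their signs at steps $k-1$, $k$ and $k+1$. Among these blocks choose a set $E_k$ with $\bar h(|E_k|)=h_k$, and let $E_{k+1}$ consist of one further block. This is possible because $|E_k|\le M-2$.

**Step 3: producing the metrics.** In Step 5 we shall arrange that

$$g(x_k)=\sqrt m\,\iota G_k+q_k,\qquad q_k\in V^\perp. \tag{5.12}$$

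We now choose the $q_k$ so that (3.6) gives $U_k=U(E_k)$ for all $k\ge1$.

Under (5.12), we have $y_k=\frac{m_L}2s_k+\widetilde y_k$. Here $\widetilde y_k=q_{k+1}-q_k$ for $k\ge1$, and $\widetilde y_0=q_1-q_0+\sqrt m\,\iota G_1$. Relations (3.6) and (5.11) yield two rules.

(a) If $i$ is usable at step $k$ and $s_{k,i}\widetilde y_{k,i}\ge2m_Us_{k,i}^2$, then $u_{k+1,i}=m_U$.

(b) If $s_{k,i}\widetilde y_{k,i}\le0$, and either $i$ is usable at step $k$ or $u_{k,i}=m_L$, then $u_{k+1,i}=m_L$.

Let $\Lambda$ be a large constant. For $k\ge k_0$, set

$$q_k=\begin{cases}0,&k\text{ odd},\\ \Lambda\big(I_{E_k}-|E_k|\,I_{E_{k+1}}\big)s_{k-1},&k\text{ even}.\end{cases}$$

Define the earlier vectors backwards by

$$q_{k+1}-q_k=\Lambda\Big(I_{E_{k+1}}-\frac{|E_{k+1}|}MI\Big)s_k,\qquad0\le k<k_0.$$

By (5.10), all the $q_k$ lie in $V^\perp$. For $k<k_0$, the diagonal matrix in parentheses has entries at least $1/M$ on $E_{k+1}$ and at most $-1/M$ elsewhere. For large $\Lambda$, rules (a) and (b) therefore give $U_{k+1}=U(E_{k+1})$.

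Let $k>k_0$ be even, and suppose that $U_{k-1}=U(E_{k-1})$. At step $k-1$ we have $\widetilde y_{k-1}=q_k$. Rule (a) applies on $E_k$. Rule (b) applies elsewhere, because the coordinates in $E_{k-1}$ are usable at that step. Thus $U_k=U(E_k)$.

At step $k$ we have $\widetilde y_k=-q_k$. On $E_{k+1}$ the signs of $s_{k-1,i}$ and $s_{k,i}$ agree, and $|s_{k-1,i}|\ge\varepsilon_0\|s_{k-1}\|\ge c\|s_k\|$. Hence

$$s_{k,i}\widetilde y_{k,i}\ge\Lambda s_{k,i}s_{k-1,i}\ge c\Lambda s_{k,i}^2,$$

so rule (a) applies for large $\Lambda$. On $E_k$ the coordinates are usable and $s_{k,i}\widetilde y_{k,i}<0$. On the remaining blocks, $\widetilde y_{k,i}=0$ and $u_{k,i}=m_L$. Rule (b) applies in both cases, so $U_{k+1}=U(E_{k+1})$.

With $\Lambda$ now fixed, we have

$$\|q_k\|\le C/R_k,\qquad k\ge0. \tag{5.13}$$

**Step 4: separation of the iterates.** We claim that

$$\|X_l-X_k\|\ge c/R_k,\qquad l>k\ge0. \tag{5.14}$$

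For $k=0$, this follows from $\|X_0\|\ge4\|X_1\|$. Let $k\ge1$. If $\sum_{k\le i<l}\vartheta_i\le\pi$, this sum is the angle between $X_k$ and $X_l$. Then $\|X_l-X_k\|\ge\|X_k\|\sin\vartheta_k\ge c/R_k$.

Otherwise, the bound $\vartheta_i\le C/R_k$ for $i\ge k$ gives $l-k\ge cR_k$. By (5.3), (5.7) and (5.9),

$$\|X_k\|^2-\|X_l\|^2=\sum_{k\le i<l}\|\Delta_i\|^2\ge c\sum_{i=0}^{l-k-1}\frac1{(R_k+i)^2}\ge\frac c{R_k}.$$

The norms $\|X_i\|$ are bounded, so (5.14) follows. Since $R_k$ is nondecreasing, the closed discs with centres $X_k$ and radii $\varrho_k=c'/R_k$ are pairwise disjoint for a small constant $c'>0$.

**Step 5: the objectives.** Write $x=\iota X+w$ with $w\in V^\perp$. For $0<\varepsilon\le1$, define

$$\Psi(x)=\sum_{k\ge0}\langle q_k,w\rangle\,\varpi\!\left(\frac{\|X-X_k\|}{\varrho_k}\right)\varpi\!\left(\frac{\|w\|}{\varepsilon\varrho_k}\right).$$

The terms are smooth and have disjoint supports. By (5.13), the $k$th term and its gradient are $O(\varrho_k)$, and $\varrho_k\to0$. The series therefore converges uniformly together with its gradient. Moreover, $\Psi=0$ on $V$ and $\nabla\Psi(x_k)=q_k$.

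By (5.13) again, the $XX$, $Xw$ and $ww$ blocks of the Hessian of every partial sum have norms at most $C\varepsilon$, $C$ and $C/\varepsilon$, respectively, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le\varsigma/4$, and put

$$f_0(x)=f(X)+A\|w\|^2+\Psi(x)/\sqrt m.$$

For a sufficiently large constant $A$, replacing $\Psi$ by any partial sum gives a function whose Hessian lies between $(\varsigma/8)I$ and $CI$. Passing to the limit shows that $f_0$ is strongly convex with Lipschitz gradient, with the same constants.

The space $V^\perp$ has dimension $m-1$. Let $o_1,\dots,o_m$ be the vertices of a regular simplex in $V^\perp$, centred at the origin and containing the unit ball. Then $\sum_jo_j=0$ and $\max_j\langle o_j,w\rangle\ge\|w\|$. Choose a constant $A'\ge\sup_k(\|q_k\|+m_U\|P_k\|)$, and define

$$f_j(x)=f_0(x)+A'\langle o_j,x\rangle,\qquad j=1,\dots,m.$$

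These functions satisfy assertion (1) and (5.12). Their strong convexity constants, their Lipschitz constants and $\|JF(x_0)\|$ are controlled independently of the weights. Hence the problem has size at most a constant $B$.

**Step 6: verification of the run.** For $P\in\mathbb R^2$ and $w\in V^\perp$,

$$H(x_k,\iota P)=\langle G_k,P\rangle,\qquad H(x_k,\iota P+w)\ge\langle G_k,P\rangle+(A'-\|q_k\|)\|w\|.$$

By Step 3 and (5.10), $\iota^TU_k\iota=h_kI$. By convexity of the quadratic term, the objective of (2.2) at $\iota P+w$ exceeds its value at $\iota P_k$ by at least

$$\langle G_k+h_kP_k,P-P_k\rangle+\big(A'-\|q_k\|-m_U\|P_k\|\big)\|w\|\ge0.$$

Therefore $p_k=\iota P_k$. Induction now shows that the method reproduces (5.1), with $d_k=\iota D_k$.

On $V$, all the objectives equal the convex function $f$. By (5.2), $x_{k+1}$ minimizes them along the search line and $H(x_{k+1},d_k)=0$. Since $f$ is quadratic on the segment traversed, each objective decreases by $\frac12\alpha_k|H(x_k,d_k)|$. This proves (2).

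By (5.9), $\|p_k\|\ge\varsigma\|X_k\|/m_U\ge\tau$ for a constant $\tau>0$. The norms $\|X_k\|$ decrease to a positive limit, while $\vartheta_k\to0$ and $\sum_k\vartheta_k\ge c\sum_k(R_0+k)^{-1}=\infty$. Thus the accumulation points form a circle. At any point $\bar x$ of this circle, $H(\bar x,-\bar x)=-\varsigma\|\bar x\|^2<0$. This proves (3). □

### *5.4. The resulting characterization*

Fix $n$, $m$, $B$ and $\tau$. Let $T(\omega)$ be the supremum of $\min\{k\mid\|p_k\|<\tau\}$ over all problems of size at most $B$ and all secant runs with constant weight $\omega\in(0,1]$.

**Corollary 5.3.** *Let $\rho\le1/2$ and $\kappa\ne\kappa_*$, and take $K$, $Z$ and $\lambda^0$ as at the start of this section.*

(1) *Let the weights be nonincreasing. Every infinite secant run, on every problem of any dimensions satisfying Assumptions 4.1 and 4.2, has a $K$-critical accumulation point if and only if*

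$$\kappa<\kappa_*\qquad\text{or}\qquad\sum_k\omega_k=\infty.$$

(2) *If $\kappa<\kappa_*$, then $T(\omega)$ is bounded independently of $\omega$. If $\kappa>\kappa_*$, there are $n$, $m$, $B$ and $\tau$ for which*

$$1/\omega\le T(\omega)\le C/\omega,\qquad0<\omega\le1.$$

*Proof.* Part (1) follows from Theorems 4.1, 4.2 and 5.2. The upper bounds in (2) follow from Theorems 4.1 and 4.2.

For the lower bound, apply Theorem 5.2 with $\Sigma=1$ to the weights that equal $\omega$ for $k<\lfloor1/\omega\rfloor$ and vanish afterwards. Up to index $\lfloor1/\omega\rfloor$, the resulting iterates and metrics are those of a run with constant weight $\omega$. Hence $T(\omega)\ge\lfloor1/\omega\rfloor+1$. □

**Remark 5.1.** The experiments in [4] use $\eta=10^{-4}$ and $\kappa=10^{16}$, which is far above $\kappa_*=\varphi^4$. For these values one may take $M=9$, so Theorem 5.2 uses 18 variables and 17 objectives. The lower bound concerns the worst case and is compatible with the good performance reported in [4].

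## 6. Conclusions

Under a bounded level set, a Lipschitz Jacobian and Wolfe steps, the need for regularization in DVM-R3TCG changes at the ratio $\kappa_*$ in (1.2). Below this ratio, clipping the metric is enough. Above it, for $\rho\le1/2$ and nonincreasing weights, convergence is guaranteed exactly when the weights have a divergent sum, and a constant weight $\omega$ can cost of order $1/\omega$ iterations. Choosing $\eta\ge1$, or replacing $|\beta_k|$ by $\beta_k^+$, makes regularization unnecessary for convergence at every ratio. We have not decided the boundary case $\kappa=\kappa_*$ with summable weights, nor the smallest numbers of variables and objectives for which Theorem 5.2 holds.

## References

1. J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization, *Math. Meth. Oper. Res.*, **51** (2000), 479–494.
2. L. R. Lucambio Pérez, L. F. Prudente, Nonlinear conjugate gradient methods for vector optimization, *SIAM J. Optim.*, **28** (2018), 2690–2720.
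3. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
4. Y. Zhang, J. Gao, C. He, A restarted three-term vector conjugate gradient method with a diagonal variable metric for nonconvex unconstrained vector optimization, *AIMS Math.*, **11** (2026), 30904–30943. https://doi.org/10.3934/math.20261224
5. Y. Park, S. Dhar, S. Boyd, M. Shah, Variable metric proximal gradient method with diagonal Barzilai–Borwein stepsize, 2019, arXiv:1910.07056.
6. X. Li, Y. Yuan, Error bounds for diagonal metric updates from secant information, 2026, arXiv:2612.36227.
7. A. Caliciotti, G. Fasano, M. Roma, Preconditioned nonlinear conjugate gradient methods based on a modified secant equation, *Appl. Math. Comput.*, **318** (2018), 196–214.
8. J. R. Thompson, Examples of non-convergence of conjugate descent algorithms with exact line-searches, *Math. Program.*, **12** (1977), 356–360.
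9. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, In: *Numerical Analysis*, Lecture Notes in Mathematics **1066**, Berlin: Springer, 1984, 122–141.
10. L. R. Lucambio Pérez, L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, 2026, arXiv:2611.37617.
11. B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan, On the nonconvergence of the DFP method, 2026, arXiv:2608.21708.
12. G. D. Chakerian, An inequality for closed space curves, *Pacific J. Math.*, **12** (1962), 53–57.
13. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton: Princeton University Press, 1970.
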